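\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb R}
\newcommand{\esp}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\itH}{\mathcal H}
\newcommand{\itK}{\mathcal K}
\newcommand{\itM}{\mathcal M}
\newcommand{\itN}{\mathcal N}
\newcommand{\itT}{\mathcal T}
\newcommand{\itZ}{\mathcal Z}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\wtlam}{\widetilde\lambda}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A sharp threshold for perfect rank canonical correlation of functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many basis functions make the Spearman or Kendall canonical correlation of two independent Gaussian processes equal to one. With $n$ observations and $d$ basis functions per process, the threshold is $d=n/2-(1+o(1))\,n/(4\log_2 n)$. Below it, for $n-2d=o(n)$, the estimate falls short of one by $2^{-(1+o(1))\,n/(n-2d)}$.
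\end{abstract}

\section{Introduction}

Canonical correlation analysis of curves cannot be done without regularization. \cite{Leurgans} observed that two samples of curves have perfectly correlated projections, whatever the true relation between the processes. Robust versions of the method replace the Pearson correlation by a more resistant association measure. They were studied by \cite{Alfons} for vectors, by \cite{Alvarez} for curves expanded in a finite basis, and by \cite{Boente}, who combine the basis expansion with a roughness penalty. The last authors motivate regularization through Proposition 3.1 of \cite{Alvarez}, by which the empirical robust association also reaches one when the directions range over an infinite--dimensional space.

This leaves a quantitative question: \textsl{at which size of the basis does the perfect association appear?} For the Pearson correlation, counting dimensions gives the answer $2d\ge n$. For the Spearman and Kendall coefficients it does not. They equal one as soon as the two projections order the sample in the same way, which is an open condition, and there are $n!$ orders to choose from.

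We answer the question for independent Gaussian processes. Perfect rank association appears at
$$
d=\frac n2-(1+o(1))\,\frac{n}{4\log_2 n}\,,
$$
so it precedes perfect linear association by a number of basis functions of order $n/\log n$. We also find how the spurious association approaches one before that point. Its distance from one is exponentially small in $n/(n-2d)$, whereas for the Pearson correlation it is quadratic in $(n-2d)/n$. Both results extend to bases of different sizes.

The closest earlier results concern simpler problems. The largest Pearson canonical correlation in proportional dimensions is described by \cite{Wachter} and \cite{Johnstone}. \cite{Cover} counted the orders that linear projections induce on one sample. If one of the variables is scalar, our question asks when a random subspace meets a fixed convex cone, and the transition is then at codimension $\log n$ \citep{Amelunxen,Kabluchko}. When both directions are free, the problem is no longer convex. \cite{Bickel} and \cite{Montanari} study which limiting distributions projection pursuit can extract from Gaussian noise, but a limiting distribution does not determine whether all the ranks agree. We know of no earlier threshold for the two--sided problem.

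Section \ref{sec:prelim} recalls the classical case and the rank measures, and Section \ref{sec:est} defines the estimator. The results are stated and discussed in Section \ref{sec:main}, and Section \ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Let $\itH$ be a separable Hilbert space with orthonormal basis $\{\xi_j\}_{j\ge1}$, and let $\itH_d$ be the span of $\xi_1,\dots,\xi_d$. We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a random element $(X,Y)$ of $\itH\times\itH$. The \textsl{scores} of the directions $u,v\in\itH$ are the vectors $(\langle u,X_i\rangle)_{i\le n}$ and $(\langle v,Y_i\rangle)_{i\le n}$. We write $|\cdot|$ for the Euclidean norm.

\subsection{The classical approach}

Suppose that $X$ and $Y$ are independent Gaussian elements with injective covariance operators. For $d<n$, the centred scores of the directions in $\itH_d$ fill two independent random subspaces of dimension $d$ in a space of dimension $n-1$. Hence, almost surely, the largest squared Pearson correlation equals one if and only if $2d\ge n$. If $d/n\to c\in(0,1/2)$, it converges in probability to
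\begin{equation}\label{eq:wachter}
4c(1-c)=1-(1-2c)^2,
\end{equation}
see \cite{Wachter} and \cite{Johnstone}.

\subsection{Co--association measures based on ranks}

In the framework of \cite{Boente}, an association measure $\rho$ and a scale $\sigma$ define the co--association $\gamma(U,V)=\rho(U,V)\sigma(U)\sigma(V)$. We consider the usual rank choices of $\rho$, and we only need their sample versions.

Let $x,y\in\real^n$ be non--constant, and let $R_i(x)$ be the rank of $x_i$, with midranks for ties. The Spearman coefficient $\mathrm{Sp}(x,y)$ is the Pearson correlation of the two rank vectors. Let
$$
N(x,y)=\#\{i<j:\ (x_i-x_j)(y_i-y_j)<0\}
$$
be the number of discordant pairs, and let $N_x$ be the number of pairs not tied in $x$. The Kendall coefficient is $\mathrm{Ke}(x,y)=\{N(x,-y)-N(x,y)\}/\sqrt{N_xN_y}$. Throughout, the empirical association measure $r(x,y)$ is any one of
\begin{equation}\label{eq:measures}
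\mathrm{Sp}(x,y),\qquad 2\sin\Big\{\frac\pi6\,\mathrm{Sp}(x,y)\Big\},\qquad \sin\Big\{\frac\pi2\,\mathrm{Ke}(x,y)\Big\}.
\end{equation}
The last two are the versions that are Fisher--consistent at the normal distribution. For samples without ties, each of the three equals one exactly when the ranks agree.

\section{Rank canonical correlation in the basis expansion domain}\label{sec:est}

Let $r_n(u,v)$ be the value of $r$ at the scores of $u$ and $v$, and set $r_n(u,v)=0$ if one of the scores is constant. We allow the two bases to have different sizes $p$ and $q$, and we study
\begin{equation}\label{eq:est}
\wtlam_{p,q}=\sup_{u\in\itH_p,\ v\in\itH_q} r_n^2(u,v).
\end{equation}
This quantity is nondecreasing in $p$ and in $q$. For $p=q=d$, it is the basis expansion estimator of \cite{Boente} with the smoothing parameter set to zero, that is, the estimator of \cite{Alvarez}.

\begin{remark}
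Without a penalty, the scale cancels from the criterion. One may prefer to discard the directions whose scores have zero scale. This does not affect the results below if the scale is positive on samples without ties, because the directions that we construct have no ties. \hfill$\clubsuit$
\end{remark}

\section{The threshold for perfect association}\label{sec:main}

We use the following assumptions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $X$ and $Y$ are independent Gaussian elements with injective covariance operators.
\item\label{A2} The dimensions $p=p_n$ and $q=q_n$ satisfy $q/n\to\alpha$ and $p/n\to1-\alpha$ for some $\alpha\in(0,1)$, and $m=n-p-q\ge1$.
\end{enumerate}
The first result concerns a common basis size.

\begin{theorem}\label{thm:equal}
Assume \ref{A1} and let $0<\varepsilon<1$.
\begin{enumerate}[font=\bfseries,label=(\alph*)]
\item If $d_n\ge \dfrac n2-(1-\varepsilon)\dfrac{n}{4\log_2n}$, then $\prob(\wtlam_{d_n,d_n}=1)\to1$.
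\item If $d_n\le \dfrac n2-(1+\varepsilon)\dfrac{n}{4\log_2n}$, then $\prob(\wtlam_{d_n,d_n}=1)\to0$.
\end{enumerate}
\end{theorem}

It is a consequence of the next theorem, which also gives the size of the spurious association below the threshold. Under \ref{A2}, define
$$
H=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha),\qquad \Lambda_n=\frac{nH}{n-p-q}\,.
$$
Note that $nH\sim\log\binom np$ and that $\Lambda_n\to\infty$.

\begin{theorem}\label{thm:general}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[font=\bfseries,label=(\alph*)]
\item If $\liminf\Lambda_n/\log n>2$, then $\prob(\wtlam_{p,q}=1)\to1$.
\item If $\limsup\Lambda_n/\log n<2$, then $-\Lambda_n^{-1}\log(1-\wtlam_{p,q})\to1$ in probability.
\end{enumerate}
\end{theorem}

\subsection{Some general comments}

For $p=q=d$, Theorem \ref{thm:general}(b) reads
$$
1-\wtlam_{d,d}=2^{-(1+o_\prob(1))\,n/(n-2d)},
$$
to be compared with \eqref{eq:wachter}. As $d$ increases, this law holds until its right--hand side reaches $n^{-2+o(1)}$, and from there on the estimate is exactly one. Thus, near $d=n/2$, the rank measures overfit much more than the Pearson correlation does. A law of the same form governs the balancing of $n$ Gaussian vectors of dimension $m$ by a choice of signs \citep{Turner}.

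Counting orders, in the spirit of \cite{Cover}, gives a bound for any two independent processes. The orders without ties induced by $\itH_d$ correspond to cells of an arrangement of at most $n^2/2$ hyperplanes in $\real^d$, so there are at most $\{en^2/(2d)\}^d$ of them. Relabelling one sample at random does not change the law of the data. Hence, for $2d<n$, the two samples share such an order with probability at most
$$
\{en^2/(2d)\}^{2d}/n!\le e^{2n}\,n^{-(n-2d)}.
$$
This excludes a common order when $n-2d\ge(2+\varepsilon)n/\log n$. In the Gaussian case, Theorem \ref{thm:equal} replaces the constant $2$ by the exact value $\frac12\log2\approx0.347$ and supplies the converse.

The following informal picture, which the proofs do not rely on, explains the constant. The pairs of scores that we construct lie along a fine staircase close to a straight line. A point on a vertical step imposes a linear condition on $u$, and a point on a horizontal step imposes one on $v$. When $p+q=n$, the ways of dividing the sample between the two kinds of step correspond to the $\binom np$ terms in the Laplace expansion of the determinant of the data matrix. For a straight line these terms are added with their signs, while for a staircase their absolute values are added. The staircase therefore has about $\binom np^{1/2}$ times as many solutions. Each further observation falls in the right order with probability about $1/n$, so the solutions run out when $n^{m}\approx\binom np^{1/2}$, that is, when $\Lambda_n\approx2\log n$.

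\section{Conclusion}\label{sec:concl}

We have located the basis size at which rank canonical correlation analysis reports a perfect association between independent Gaussian processes, and we have found the exponential rate at which it approaches one. The results are asymptotic, with no rate for the $o(1)$ terms, and they concern the global maximum in \eqref{eq:est}. The existence proof is not constructive, so it does not say whether a practical algorithm finds that maximum. Dependent processes, non--Gaussian elliptical processes and a positive roughness penalty are not covered.

\appendix
\section{Appendix}

Put $k_1=n-p$, $k_2=n-q$, $\alpha_1=\alpha$ and $\alpha_2=1-\alpha$. Under \ref{A2}, we have $k_j/n\to\alpha_j$, $k_1+k_2=n+m$ and $m=o(n)$. Subtracting the means of $X$ and $Y$ does not change any rank. After that, by \ref{A1}, the scores of $\itH_p$ and $\itH_q$ fill independent, uniformly distributed subspaces $E$ and $F$ of $\real^n$, of dimensions $p$ and $q$. We may therefore take
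$$
E=\ker W_1,\qquad F=\ker W_2,
$$
where the $k_j\times n$ matrices $W_j$ have independent standard normal entries. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Given $\delta=\delta_n\to0$, we write $L=\log(1/\delta)$.

The theorems follow from one elementary lemma and two propositions.

\begin{lemma}\label{lem:ranks}
Let $x,y\in\real^n$ be non--constant and let $r$ be as in \eqref{eq:measures}. Then $1-r(x,y)\ge c\,\{N(x,y)/n^2\}^2$. If there are no ties and $\max_i|R_i(x)-R_i(y)|\le n\Delta$, then $1-r(x,y)\le C\Delta^2$.
\end{lemma}

\noindent\textsc{Proof.} On $[-1,1]$ we have $1-2\sin(\pi t/6)\asymp1-t$ and $1-\sin(\pi t/2)\asymp(1-t)^2$. Write $N=N(x,y)$. Since $N(x,-y)+N\le\sqrt{N_xN_y}\le n^2/2$, we get $1-\mathrm{Ke}\ge4N/n^2$.

Let $a$ and $b$ be the centred rank vectors and $f=a-|a|b/|b|$, so that $|f|^2=2|a|^2(1-\mathrm{Sp})\le n^3(1-\mathrm{Sp})$. A discordant pair satisfies $0<|a_i-a_j|\le|f_i-f_j|\le2\max(|f_i|,|f_j|)$. For given $i$ and $z\ge0$, at most $4z$ indices $j$ satisfy $0<|a_i-a_j|\le z$. Hence $N\le8\sum_i|f_i|\le8n^2\sqrt{1-\mathrm{Sp}}$, which completes the first claim.

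In the second case, $1-\mathrm{Sp}=6\sum_i\{R_i(x)-R_i(y)\}^2/(n^3-n)\le C\Delta^2$. A discordant pair has $|R_i(x)-R_j(x)|\le2n\Delta$, so $N\le2n^2\Delta$ and $1-\mathrm{Ke}\le C\Delta$. \qed

\begin{proposition}\label{prop:no}
Assume \ref{A2}, $1/n\le\delta\to0$ and $\liminf mL/n>H/2$. Then, with probability tending to one, $N(x,y)>\delta n^2$ for all nonzero $x\in E$ and $y\in F$.
\end{proposition}

\begin{proposition}\label{prop:yes}
Assume \ref{A2}, $n^{-2}\le\delta\to0$ and $\limsup mL/n<H/2$. Then, with probability tending to one, there are $x\in E$ and $y\in F$ without ties such that $\max_i|R_i(x)-R_i(y)|\le n\delta L^2$.
\end{proposition}

\noindent\textsc{Proof of Theorem \ref{thm:general}.} (a) For small $\varepsilon>0$, Proposition \ref{prop:yes} applies with $\delta=n^{-1-\varepsilon}$. Then $n\delta L^2<1$ for large $n$, so the ranks agree.

(b) By a change of sign, $\wtlam_{p,q}$ is the square of $\sup r_n(u,v)$. Fix a small $\varepsilon>0$. Proposition \ref{prop:no} with $L=(1+\varepsilon)\Lambda_n/2$, Proposition \ref{prop:yes} with $L=(1-\varepsilon)\Lambda_n/2$ and Lemma \ref{lem:ranks} show that, with probability tending to one,
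$$
c\,e^{-(1+\varepsilon)\Lambda_n}\le1-\wtlam_{p,q}\le C\Lambda_n^4\,e^{-(1-\varepsilon)\Lambda_n}.
$$
The claim follows since $\Lambda_n\to\infty$. \qed

\medskip
\noindent\textsc{Proof of Theorem \ref{thm:equal}.} By monotonicity we may take $d_n$ to be the smallest admissible integer in (a) and the largest in (b). Then \ref{A2} holds with $H=\log2$, and $\Lambda_n/\log n$ tends to $2/(1-\varepsilon)$ and $2/(1+\varepsilon)$, respectively. Apply Theorem \ref{thm:general}. \qed

\subsection{Proof of Proposition \ref{prop:no}}

We cover the pairs of scores by thin parallelograms and take a union bound. For a parallelogram $B=c+[-\frac12,\frac12]a+[-\frac12,\frac12]b\subset\real^2$ and $t>0$, set
$$
V_t(B)=t^{-1}(1+t|a|)(1+t|b|).
$$

\begin{lemma}\label{lem:zono}
Let $B_1,\dots,B_n$ be parallelograms with centres $c_i=(c_i^{(1)},c_i^{(2)})$, and suppose that $c^{(1)},c^{(2)}\in\real^n$ are nonzero. Let $\Pi_j$ be the orthogonal projection onto the complement of $c^{(j)}$, and put
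$$
\itZ=\{(W_1\Pi_1z,\,W_2\Pi_2z'):\ (z_i,z_i')\in B_i-c_i\text{ for all }i\}\subset\real^{n+m}.
$$
Then, for every $t>0$,
$$
\prob\{(W_1c^{(1)},W_2c^{(2)})\in\itZ\}\le t^{-m}\prod_{j=1}^2\frac{\sqrt{k_j!}}{(2\pi|c^{(j)}|^2)^{k_j/2}}\ \prod_{i=1}^nV_t(B_i).
$$
\end{lemma}

\noindent\textsc{Proof.} The vector $(W_1c^{(1)},W_2c^{(2)})$ is independent of $\itZ$, and its density is bounded by $\prod_j(2\pi|c^{(j)}|^2)^{-k_j/2}$. It remains to bound the expected volume of $\itZ$. This set is a sum of $2n$ segments, so its volume is the sum of the absolute determinants of all choices of $n+m$ of the generating vectors \citep{Shephard}.

Each choice gives a matrix $\mathrm{diag}(W_1,W_2)\,G$, where $G$ is a deterministic $2n\times(n+m)$ matrix whose columns are no longer than the corresponding sides. Distinct maximal minors of $W_j$ are orthogonal in $L^2$, and each has second moment $k_j!$. The Cauchy--Binet formula and Hadamard's inequality thus give
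$$
\esp\det\{\mathrm{diag}(W_1,W_2)G\}^2\le k_1!\,k_2!\,\det(G^\top G)\le k_1!\,k_2!\prod(\text{chosen side lengths})^2.
$$
Finally, the sum over all choices of the product of the chosen lengths is at most $t^{-(n+m)}\prod_i(1+t|a_i|)(1+t|b_i|)$, where $a_i,b_i$ are the sides of $B_i$. \qed

\medskip
\noindent\textsc{Proof of Proposition \ref{prop:no}.} Set
$$
T=L^{2/3},\qquad J=\lceil L^{3/4}\rceil,\qquad K=\lceil L\rceil,\qquad \bar\delta=L^5\delta,\qquad h_j=K^{J-j}\bar\delta\quad(0\le j\le J).
$$
Then $h_j=\delta^{1-o(1)}$, uniformly in $j$. Suppose that $x\in E$ and $y\in F$ are nonzero and $N(x,y)\le\delta n^2$. Normalize them so that $|x|=\alpha_1\sqrt n$ and $|y|=\alpha_2\sqrt n$.

\smallskip
\textsl{Step 1: most points are close to a monotone curve.} Let $\pi(i)$ and $\pi'(i)$ be the positions of $i$ in the lexicographic orders of $(x_i,y_i,i)$ and of $(y_i,x_i,i)$. These orders disagree exactly on the discordant pairs, so $\sum_i|\pi(i)-\pi'(i)|\le2\delta n^2$, as in \cite{Diaconis}. Let $\tilde y_i$ be the $\pi(i)$--th smallest coordinate of $y$. The points $(x_i,\tilde y_i)$ lie on a curve $s\mapsto(f(s),s-f(s))$, with $f$ piecewise linear and $0\le f'\le1$.

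Let $M=\lceil L^2\delta n\rceil\le2L^2\delta n$. At most $2n/L^2$ indices have $|\pi(i)-\pi'(i)|>M$, and at most $3n/T^2$ have $\max(|x_i|,|y_i|,|\tilde y_i|)>T$. Among the remaining indices, a given level in $[-T,T]$ separates $y_i$ from $\tilde y_i$ at most $2M$ times. Thus the sum of $|y_i-\tilde y_i|$ over them is at most $4MT$, and at most $8nT/L^3$ of them have $|y_i-\tilde y_i|>\bar\delta$. Call an index \textsl{bad} if it is of one of these three kinds. For large $n$, there are at most $4nL^{-4/3}$ bad indices.

\smallskip
\textsl{Step 2: a scale at which the curve is flat.} We use a martingale form of the principle that a Lipschitz function is nearly affine at most scales \citep{Dorronsoro}. Let $I_0\supset[-2T,2T]$ be the smallest interval with endpoints in $h_0\mathbb Z$, and let $f_j$ be the linear interpolant of $f$ on $h_j\mathbb Z$. The differences $f'_{j+1}-f'_j$ are orthogonal in $L^2(I_0)$. So there is $j<J$ with $\int_{I_0}(f'_{j+1}-f'_j)^2\le5T/J$. Put $h=h_j$, and note that $\bar\delta\le h/K$.

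Let $I\subset I_0$ be an interval of the grid $h\mathbb Z$, with midpoint $s_I$. Round $f_j(s_I)$ and $f_j'(s_I)$ down to multiples $u_I$ and $v_I$ of $\delta$. Round $\int_I|f'_{j+1}-f'_j|+3h/K$ up to a multiple $w_I$ of $\delta$. Define
$$
B_I=\{(z,z'):\ |z+z'-s_I|\le h/2+2\bar\delta,\ \ |z-u_I-v_I(z+z'-s_I)|\le w_I\}.
$$
Its sides are $(h+4\bar\delta)(v_I,1-v_I)$, of length at most $h(1+4/K)$, and $2w_I(1,-1)$. On $I$ we have $|f-f_j|\le\int_I|f'_{j+1}-f'_j|+h/K$. Hence, if $i$ is not bad, some $B_I$ contains the disc of radius $\delta$ around $(x_i,y_i)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:flat}
\sum_Ie^{-s_I^2/2}\,w_I\le C\big(\sqrt{T/J}+1/K\big)\le CL^{-1/24}.
\end{equation}
There are at most $5T/h\le nL^{-5}$ intervals $I$. Since $|u_I|\le CT$, $0\le v_I\le1$ and $w_I\le2h$, each has at most $e^{4L}$ possible triples $(u_I,v_I,w_I)$. So only $e^{o(n)}$ families $(B_I)$ can occur.

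If $i$ is bad, the disc of radius $\delta$ around $(x_i,y_i)$ is contained in a square of side $2h$ centred at a point of $h\mathbb Z^2$. In this way each index $i$ is assigned a cell $B_i$ of diameter $O(h)$. The assignment is \textsl{admissible}, in the sense that it uses a square at most $4nL^{-4/3}$ times and that $\big||c^{(j)}|-\alpha_j\sqrt n\big|\le Ch\sqrt n$ for $j=1,2$.

\smallskip
\textsl{Step 3: the union bound.} We have
$$
0=W_1x=\lambda_1W_1c^{(1)}+W_1\Pi_1(x-c^{(1)}),\qquad \lambda_1=\langle x,c^{(1)}\rangle/|c^{(1)}|^2=1+O(h),
$$
and the same holds for $y$ with a factor $\lambda_2$. Dividing the two coordinates of $(x_i,y_i)-c_i$ by $\lambda_1$ and $\lambda_2$ moves this point by $O(h^2)<\delta$, so it stays in $B_i-c_i$. As $\itZ=-\itZ$, the event of Lemma \ref{lem:zono} occurs. By Stirling's formula, for a fixed admissible assignment it has probability at most
\begin{equation}\label{eq:oneassign}
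t^{-m}\,(2\pi e)^{-n/2}\,e^{nH/2+o(n)}\prod_iV_t(B_i).
\end{equation}

Take $t=L^{1/48}/h$ and fix a family satisfying \eqref{eq:flat}. Give a cell with centre $(z,z')$ the weight $\omega=\exp\{-(z^2/\alpha_1+z'^2/\alpha_2)/2\}$, which is at most $\exp\{-(z+z')^2/2\}$. Since $V_t(B_I)\le(1+o(1))h+CL^{1/48}w_I$, a Riemann sum and \eqref{eq:flat} give
$$
\sum_I\omega(B_I)V_t(B_I)\le\sqrt{2\pi}+o(1).
$$
For the squares, $h^2\sum\omega V_t\le CL^{1/48}h=o(1)$. An admissible assignment has $\prod_i\omega(B_i)=e^{-n/2+o(n)}$. Inserting a factor $h^2$ for each of its squares changes the product by at most $h^{-8nL^{-4/3}}=e^{o(n)}$. Therefore
$$
\sum_{\text{admissible}}\ \prod_iV_t(B_i)\le e^{n/2+o(n)}\{\sqrt{2\pi}+o(1)\}^n=(2\pi e)^{n/2}e^{o(n)}.
$$
Summing \eqref{eq:oneassign} over assignments and families, we bound the probability that $x$ and $y$ exist by $\exp\{nH/2-(1-o(1))mL+o(n)\}$, which tends to zero. \qed

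\subsection{Proof of Proposition \ref{prop:yes}}

We look for scores close to a fixed staircase. Lemmas \ref{lem:info} and \ref{lem:second} give a second moment bound, of the kind used for the symmetric perceptron by \cite{Aubin}. To reach a probability tending to one, we then reveal the rows of $W_1$ and $W_2$ one at a time. This device also comes from the study of perceptrons \citep{Talagrand,Perkins}.

Let $\itN$ be the standard normal law, let $S\sim\itN$, and let $\KL$ denote relative entropy. We use four known facts.
\begin{enumerate}[label=\textbf{F\arabic*}]
\item\label{F1} If $|f|\le b(1+|Z|)$, where $Z$ is standard normal under $Q$, then $|\esp_Pf-\esp_Qf|\le Cb\sqrt{\KL(P\|Q)}$ for an absolute constant $C$. This is the transportation lemma for sub--Gaussian variables \citep[Lemma 4.18]{BLM}.
\item\label{F2} If $\bar P$ is the average of the $n$ marginals of $Q^{\otimes n}$ conditioned on an event $\mathcal E$, then $Q^{\otimes n}(\mathcal E)\le\exp\{-n\KL(\bar P\|Q)\}$ \citep{Csiszar}.
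\item\label{F3} The orthonormal Hermite polynomials satisfy $|\mathrm{h}_j(t)|\le Ce^{t^2/4}$ uniformly in $j$ (Cram\'er's inequality). An element $Z$ of the $j$--th Wiener chaos satisfies $\|Z\|_{32}\le31^{j/2}\|Z\|_2$ \citep[Chapter 5]{Janson}.
\item\label{F4} If $W$ is a standard Gaussian $k\times n$ matrix and $\limsup k/n<1$, then, with probability tending to one, $\|W^\top z\|_1\ge cn|z|$ for all $z\in\real^k$. This combines the theorem of \cite{Kashin} on random sections of the $\ell_1$ ball (see also \citealp{Szarek}) with the lower bound $c\sqrt n$ for the least singular value. By duality, every $z\in\real^k$ then equals $Wh$ for some $h$ with $\|h\|_\infty\le|z|/(cn)$.
\end{enumerate}

\noindent\textsl{The staircase.} Fix $0<\eta<\min(\alpha_1,\alpha_2)/2$ and $0<\epsilon<1$, and let $\theta=(\alpha_1-\eta)/(1-2\eta)$, so that $|\theta-\alpha_1|\le2\eta$. In each cell $[j\epsilon,(j+1)\epsilon]$, $j\ge0$, choose an interval that carries the fraction $\theta$ of both the length and the $\itN$--measure of the cell. To find it, slide an interval of length $\theta\epsilon$ across the cell, on which the normal density is monotone. Let $G$ be the union of these intervals and of their reflections about zero. Define odd functions by
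$$
\chi_1'=\begin{cases}1-\eta&\text{on }G,\\ \eta&\text{off }G,\end{cases}\qquad \chi_2(s)=s-\chi_1(s),\qquad \psi(s)=\chi_1(s)-\alpha_1s=\alpha_2s-\chi_2(s).
$$
The function $\psi$ vanishes on $\epsilon\mathbb Z$, and
$$
|\psi|\le\epsilon,\qquad \tfrac12\min(\alpha_1,\alpha_2)\le|\psi'|\le1,\qquad \esp\psi(S)=0,\qquad \esp S\psi(S)=\esp\psi'(S)=0.
$$
Since $\psi$ has at most three linear pieces per cell, the density of $\psi(z+\sigma S)$ is at most $C(1/\epsilon+1/\sigma)$. Consequently, with $c$ depending only on $\alpha$,
\begin{equation}\label{eq:varpsi}
\var\,\psi(z+\sigma S)\ge c\min(\sigma,\epsilon)^2\qquad(z\in\real,\ \sigma>0).
\end{equation}
Put $v=\esp\psi^2(S)\le\epsilon^2$, so that $\var\,\chi_j(S)=\alpha_j^2+v$.

For a straight line in place of the staircase, the quantity $\itM$ in the next lemma would vanish at every bivariate normal law. The steps make it strictly positive.

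\begin{lemma}\label{lem:info}
Given $\eta$, for every sufficiently small $\epsilon$ there is $c_1>0$ with the following property. Let $(S,S')\sim P$ have standard normal marginals and $I=\KL(P\|\itN^{\otimes2})<\infty$. Let $A_j$ be the correlation of $\chi_j(S)$ and $\chi_j(S')$. Then
$$
\itM(P):=I+\sum_{j=1}^2\frac{\alpha_j}2\log(1-A_j^2)\ \ge\ c_1(A_1^2+A_2^2).
$$
\end{lemma}

\noindent\textsc{Proof.} In this proof, $c$ and $C$ depend only on $\alpha$. By oddness we may assume that $\rho=\esp SS'\in[0,1)$. Let $\sigma^2=1-\rho^2$, let $\itN_\rho$ be the standard bivariate normal law with correlation $\rho$, and let $D=\KL(P\|\itN_\rho)$. Then $I=D-\log\sigma$. Define
$$
u=\tfrac12\esp\{S\psi(S')+S'\psi(S)\},\qquad w=\esp\psi(S)\psi(S'),
$$
$$
\zeta_\pm=\frac{\esp(S\pm S')\{\psi(S)\pm\psi(S')\}}{\esp(S\pm S')^2}=\frac{\pm u}{1\pm\rho}\,,\qquad
\omega_\pm=\frac{\esp\{\psi(S)\pm\psi(S')\}^2}{\esp(S\pm S')^2}=\frac{v\pm w}{1\pm\rho}\,,
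$$
and the functions
$$
Q_1(\zeta,\omega)=1+\frac{2\zeta}{\alpha_1}+\frac{\omega}{\alpha_1^2}\,,\qquad Q_2(\zeta,\omega)=1-\frac{2\zeta}{\alpha_2}+\frac{\omega}{\alpha_2^2}\,,\qquad \Phi=\sum_{j=1}^2\frac{\alpha_j}2\log Q_j.
$$
Expanding the squares gives $1\pm A_j=(1\pm\rho)\,Q_j(\zeta_\pm,\omega_\pm)/Q_j(0,v)$. Hence
\begin{equation}\label{eq:M}
\itM=D+\Phi(\zeta_+,\omega_+)+\Phi(\zeta_-,\omega_-)-2\Phi(0,v).
\end{equation}
We distinguish two cases according to $\kappa=\epsilon/\sigma$. The constant $\kappa_0\le1/2$ will depend only on $\alpha$.

\smallskip
\textsl{Case 1: $\kappa\le\kappa_0$.} Under $\itN_\rho$, the value of $u$ is zero and that of $w$ is $w_\rho=\sum_{j\ge2}\widehat\psi_j^2\rho^j$, where $\widehat\psi_j$ are the Hermite coefficients of $\psi$. By \ref{F1},
\begin{equation}\label{eq:transport}
|\zeta_\pm|\le C\kappa\sqrt D,\qquad|w-w_\rho|\le C\epsilon^2\sqrt D.
\end{equation}
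Moreover, $0\le w_\rho\le\rho\,w_{\sqrt\rho}$. Since $1-\rho\ge\sigma^2/2\ge\epsilon^2$, inequality \eqref{eq:varpsi} gives
$$
v-w_{\sqrt\rho}=\tfrac12\,\esp_{\itN_{\sqrt\rho}}\{\psi(S)-\psi(S')\}^2\ge c\epsilon^2.
$$
Thus $c\epsilon^2\rho\le v\rho-w_\rho\le\epsilon^2\rho$, and it follows that
\begin{align*}
\omega_++\omega_--2v&=2\rho(v\rho-w)/\sigma^2\ \ge\ c\kappa^2\rho^2-C\kappa^2\rho\sqrt D,\\
|\omega_\pm-v|&=|v\rho-w|/(1\pm\rho)\ \le\ C\kappa^2(\rho+\sqrt D),\\
|\zeta_++\zeta_-|&=2\rho|\zeta_-|/(1+\rho)\ \le\ C\kappa\rho\sqrt D.
\end{align*}
We also have $\zeta_\pm^2\le\omega_\pm\le4\kappa^2$ and $v\le\kappa^2$. For small $\kappa_0$, all the arguments in \eqref{eq:M} therefore lie in a fixed neighbourhood of the origin where $\Phi$ is smooth. In addition, $|\partial_\zeta\Phi(0,v)|\le Cv$ and $1\le\partial_\omega\Phi(0,v)\le C$. Taylor's formula at $(0,v)$ yields
$$
\itM\ge D+c\kappa^2\rho^2-C(\kappa^2\rho\sqrt D+\kappa^2D+\kappa^4\rho^2)\ge\tfrac12D+\tfrac c2\kappa^2\rho^2,
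$$
provided that $\kappa_0$ is small enough. Finally, $\kappa\ge\epsilon$, and \eqref{eq:transport} gives $|A_j|\le C(\rho+|u|+|w|)\le C(\rho+\sqrt D)$. Hence $\itM\ge c\epsilon^2(A_1^2+A_2^2)$.

\smallskip
\textsl{Case 2: $\kappa>\kappa_0$.} We show that $\itM$ is bounded away from zero, uniformly over such $P$ and small $\epsilon$. Otherwise, there are $\epsilon\to0$ and corresponding laws with $\kappa>\kappa_0$ and $\limsup\itM\le0$. Along this sequence $\rho\to1$, while $\zeta_+$, $\omega_+$ and $v$ tend to zero. Write $Q_j$ and $\Phi$ for their values at $(\zeta_-,\omega_-)$. Then
\begin{equation}\label{eq:case2}
\itM=D+\Phi+o(1),\qquad Q_j=\frac{\esp\{\chi_j(S)-\chi_j(S')\}^2}{\alpha_j^2\,\esp(S-S')^2}\in[\eta^2,\alpha_j^{-2}].
\end{equation}

Consider the increasing function $f=Q_1^{-1/2}\chi_1+Q_2^{-1/2}\chi_2$. By Minkowski's inequality and $\alpha_1+\alpha_2=1$, we have $\esp\{f(S')-f(S)\}^2\le2(1-\rho)$. So the conditional differential entropy of $f(S')$ given $S$ is at most $\frac12\log\{4\pi e(1-\rho)\}$. By a change of variables, this entropy equals $\frac12\log(2\pi e)-I+\esp\log f'(S')$. Therefore $D\ge\esp\log f'(S)+\frac12\log\{(1+\rho)/2\}$. Since $\esp\chi_j'(S)=\alpha_j$, we obtain
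$$
\itM\ge\esp\Big[\log\Big\{\sum_j\chi_j'(S)\,Q_j^{-1/2}\Big\}-\sum_j\chi_j'(S)\log Q_j^{-1/2}\Big]-o(1).
$$
The weights $\chi_1'$ and $\chi_2'$ equal $\eta$ and $1-\eta$ in some order. The strict concavity of the logarithm then forces $Q_1/Q_2\to1$.

Because $\alpha_1Q_1+\alpha_2Q_2=1+\omega_-/(\alpha_1\alpha_2)$, we get $\Phi=\frac12\log\{1+\omega_-/(\alpha_1\alpha_2)\}+o(1)$. Now \eqref{eq:case2} implies that $D\to0$ and $\omega_-\to0$. However, $\omega_-$ is the mean under $P$ of $\{\psi(S)-\psi(S')\}^2/\{2(1-\rho)\}$. Under $\itN_\rho$, this variable is dominated by a $\chi^2$ variable with one degree of freedom, and by \eqref{eq:varpsi} its mean is at least $c\kappa_0^2$. Truncation and Pinsker's inequality give $\liminf\omega_-\ge c\kappa_0^2$, a contradiction. \qed

\medskip
\noindent\textsl{The candidate scores.} Apply $\chi_j$ coordinatewise to vectors. There are sets $\itT_n\subset\real^n$ with $\itN^{\otimes n}(\itT_n)=e^{-o(n)}$ such that
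\begin{enumerate}[label=\textbf{T\arabic*}]
\item\label{T1} $|s_i-s_j|\ge1/(nL)$ for $s\in\itT_n$ and $i\ne j$;
\item\label{T2} uniformly over $s\in\itT_n$, the empirical law of the coordinates of $s$ converges weakly to $\itN$, and $|s|^2/n\to1$;
\item\label{T3} each of $|\chi_1(s)|$ and $|\chi_2(s)|$ varies by at most $n^{-10}$ over $\itT_n$.
\end{enumerate}
Indeed, drawing the coordinates one by one shows that \ref{T1} has probability at least $(1-1/L)^n=e^{-o(n)}$. By the theorems of Sanov and Cram\'er, \ref{T2} with any fixed tolerance fails with exponentially small probability, so we may let the tolerance tend to zero slowly. The pigeonhole principle then gives \ref{T3} at a polynomial cost.

Let $\nu$ be $\itN^{\otimes n}$ conditioned on $\itT_n$. Its Lebesgue density is at most $(2\pi e)^{-n/2}e^{o(n)}$. Let $A_j(s,s')$ be the cosine of the angle between $\chi_j(s)$ and $\chi_j(s')$. Define
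$$
\varphi(t)=\delta^{-1}\exp\{-(\delta^{-2}-1)t^2/2\},\qquad\itK(A)=\{1-(1-\delta^2)^2A^2\}^{-1/2}.
$$
For a standard Gaussian vector $g$ and unit vectors $z,z'$, Gaussian integration gives
\begin{equation}\label{eq:kernel}
\esp\varphi(\langle g,z\rangle)=1,\qquad\esp\varphi(\langle g,z\rangle)\varphi(\langle g,z'\rangle)=\itK(\langle z,z'\rangle).
\end{equation}
Note that $1\le\itK(A)\le\min\{\delta^{-1},(1-A^2)^{-1/2}\}$.

\begin{lemma}\label{lem:second}
Under the assumptions of Proposition \ref{prop:yes}, one can choose $\eta$, $\epsilon$ and $c_0>0$ so that, for every $a\in(0,1)$ and all large $n$,
$$
\iint\mathbf 1\{\max(|A_1|,|A_2|)\ge a\}\ \itK(A_1)^{k_1}\itK(A_2)^{k_2}\,d\nu\,d\nu\le e^{-c_0a^2n}.
$$
\end{lemma}

\noindent\textsc{Proof.} We choose $\eta$, then $\epsilon$, and then $\varrho_0>0$, each small enough in terms of the previous ones. Split the integral according to $\varrho=\min_\pm|s\pm s'|/\sqrt n$. When $\varrho\le\varrho_0$ we treat the sign for which $\varrho=|s-s'|/\sqrt n$; for the other sign, replace $s$ by $-s$. Put $b_j=|\chi_j(s)-\chi_j(s')|/\sqrt n$. It lies between $\eta|s-s'|/\sqrt n$ and $|s-s'|/\sqrt n$. If $|s-s'|/\sqrt n\ge n^{-4}$, then \ref{T2} and \ref{T3} give
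\begin{equation}\label{eq:cos}
1-A_j=(1+o(1))\,\frac{b_j^2}{2(\alpha_j^2+v)}\,.
\end{equation}

\textsl{Pairs with $\varrho<n^{-4}$.} Their measure is at most $(Cn^{-4})^n$, and the integrand is at most $\delta^{-(n+m)}\le n^{3n}$. They contribute at most $(C/n)^n$.

\smallskip
\textsl{Pairs with $n^{-4}\le\varrho\le\varrho_0$.} Fix $s$ and round each $b_j$ up to a power $\beta_j$ of $1+1/n$. There are polynomially many possible pairs $(\beta_1,\beta_2)$. They satisfy $\beta_j\le2\varrho_0$ and $\eta/2\le\beta_1/\beta_2\le2/\eta$. The Lebesgue measure of $\{s':b_1\le\beta_1,\ b_2\le\beta_2\}$ is at most
$$
e^{n/2}\prod_{i=1}^n\int\exp\Big[-\sum_{j=1}^2\frac{\alpha_j\{\chi_j(t)-\chi_j(s_i)\}^2}{2\beta_j^2}\Big]dt.
$$
Keep only the term $j=1$ if $s_i\in G$, and only $j=2$ otherwise. Changing variables to $\chi_j(t)$ bounds the integral by $\eta^{-1}\beta_j\sqrt{2\pi/\alpha_j}$. If $s_i$ is farther than $\sqrt{\varrho_0}$ from the boundary of $G$, then $\chi_j'=1-\eta$ within that distance of $s_i$. Since $\beta_j\le2\varrho_0$, the bound then improves to $e^{2\eta}\beta_j\sqrt{2\pi/\alpha_j}$ for small $\varrho_0$.

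By \ref{T2}, the set $G$ contains $\theta n+o(n)$ coordinates, and the proportion of coordinates near its boundary is as small as we wish when $\varrho_0$ is small. Using the density bound for $\nu$, the bound on $\beta_1/\beta_2$ and $|\theta-\alpha_1|\le2\eta$, we get
$$
\nu\{b_1\le\beta_1,\ b_2\le\beta_2\}\le e^{Cn\eta\log(1/\eta)}\prod_j(\beta_j/\sqrt{\alpha_j})^{\alpha_jn},
$$
where $C$ depends only on $\alpha$.

For small $\epsilon$ and $\varrho_0$, \eqref{eq:cos} gives $\itK(A_j)\le e^\eta\alpha_j/\beta_j$. Use this for $n$ of the $n+m$ factors, and use $\itK\le1/\delta$ for the other $m$. Since $\beta_1/\beta_2$ is bounded above and below, the integrand is at most $\delta^{-m}e^{\eta n+o(n)}\prod_j(\alpha_j/\beta_j)^{\alpha_jn}$. These pairs thus contribute at most
$$
\exp\{mL-nH/2+Cn\eta\log(1/\eta)\}.
$$
As $\limsup mL/n<H/2$, this is at most $e^{-cn}$ when $\eta$ is small.

\smallskip
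\textsl{Pairs with $\varrho>\varrho_0$.} By \eqref{eq:cos}, applied to $s$ and to $-s$, both $|A_j|$ are bounded away from one. Divide the range of $(A_1,A_2)$ into $O(n^2)$ squares of side $1/n$, and let $\mathcal E_n$ be the corresponding set of pairs with the largest contribution. Apply \ref{F2} to $\mathcal E_n$ with $Q=\itN^{\otimes2}$, and call $\bar P_n$ the resulting law.

By \ref{T2}, both marginals of $\bar P_n$ converge to $\itN$, together with their second moments. Hence any subsequence has a further subsequence along which $\bar P_n$ converges weakly to a law $P$ with standard normal marginals, and the squares shrink to a point $(A_1^*,A_2^*)$ with $\max_j|A_j^*|\ge a$. By uniform integrability, $A_j^*$ is the correlation of $\chi_j(S)$ and $\chi_j(S')$ under $P$. Relative entropy is lower semicontinuous, so along this subsequence
$$
\limsup\frac1n\log\iint_{\mathcal E_n}\itK(A_1)^{k_1}\itK(A_2)^{k_2}\,d\nu\,d\nu\le-\itM(P)\le-c_1a^2,
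$$
by Lemma \ref{lem:info}, with $\itM(P)=\infty$ if the relative entropy is infinite. The lemma follows with any $c_0<\min(c,c_1)$. \qed

\medskip
The last lemma shows that one more linear constraint costs very little when the remaining candidates are nearly orthogonal.

\begin{lemma}\label{lem:row}
Fix $0<a\le10^{-3}$ and $b>0$, and let $n^{-2}\le\delta\le1/2$. Let $\mu$ be a probability measure on the unit sphere of $\real^n$ with $\mu^{\otimes2}\{|\langle z,z'\rangle|\ge a\}\le e^{-bn}$. For a standard Gaussian vector $g$, let $U=\int\varphi(\langle g,z\rangle)\,d\mu(z)$, and let $\bar U$ be the point of $[1/n,2]$ nearest to $U$. Then, for $n\ge n_0(a,b)$,
$$
\prob(U<1/n)\le Cn^{-2}\qquad\text{and}\qquad\esp(-\log\bar U)\le30a^2.
$$
\end{lemma}

\noindent\textsc{Proof.} Let $\Pi$ be the projection onto the span of $\lfloor\sqrt n\rfloor$ leading eigenvectors of $\int zz^\top d\mu$. The other eigenvalues are at most $n^{-1/2}$.

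We claim that $\mu\{|\Pi z|^2\le3a\}\ge1/2$. Otherwise, cover the unit ball of the range of $\Pi$ by $e^{O(\sqrt n)}$ sets of diameter $\sqrt a/4$. We find a set of measure $e^{-O(\sqrt n)}$ whose barycentre has norm at least $\sqrt{3a}-\sqrt a/4>\sqrt{2a}$. But the squared norm of the barycentre is the average of $\langle z,z'\rangle$ over the set, which is at most $a+o(1)$. This proves the claim.

Let $\mu'\le2\mu$ be $\mu$ conditioned on $|\Pi z|^2\le3a$. Write $z-\Pi z=\sigma_ze_z$ with $|e_z|=1$, and put $t_z=\langle g,\Pi z\rangle$. Then $1-3a\le\sigma_z^2\le1$. The eigenvalue bound gives $\iint\langle e_z,e_{z'}\rangle^2d\mu'd\mu'\le Cn^{-1/2}$. Also, $|\langle e_z,e_{z'}\rangle|\le5a$ outside a set of measure $4e^{-bn}$. Hence
\begin{equation}\label{eq:moments}
\iint|\langle e_z,e_{z'}\rangle|^j\,d\mu'd\mu'\le Cn^{-1/4}(5a)^{j-1}+4e^{-bn}\qquad(j\ge1).
\end{equation}

Condition on $\Pi g$ and expand $\varphi(t_z+\sigma_zt)=\sum_j\gamma_j(z)\mathrm h_j(t)$. Since $\int\varphi\le C$, fact \ref{F3} gives $|\gamma_j(z)|\le C$. Since $\varphi\le n^2$, we have $\sum_j\gamma_j(z)^2\le n^4$. Now
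$$
\int\varphi(\langle g,z\rangle)\,d\mu'=\sum_{j\ge0}U_j,\qquad U_j=\int\gamma_j(z)\,\mathrm h_j(\langle g,e_z\rangle)\,d\mu',
$$
where $U_j$ lies in the $j$--th chaos and $\|U_j\|_2^2=\iint\gamma_j(z)\gamma_j(z')\langle e_z,e_{z'}\rangle^jd\mu'd\mu'$. Let $J=\lfloor\log^2n\rfloor$. Because $31\cdot5a<1$, \eqref{eq:moments} and \ref{F3} give
$$
\Big\|\sum_{1\le j\le J}U_j\Big\|_{32}\le Cn^{-1/8},\qquad\Big\|\sum_{j>J}U_j\Big\|_2^2\le Cn^4\{(5a)^J+e^{-bn}\}.
$$
By Markov's inequality, $|\sum_{j\ge1}U_j|\le2n^{-1/16}$ except with probability $O(n^{-2})$.

A Gaussian integral gives $\gamma_0(z)\ge e^{-t_z^2}$. So $U_0\ge e^{-Q}$ by Jensen's inequality, where $Q=\int t_z^2\,d\mu'$. As $\var\,t_z\le3a$, Jensen's inequality also gives $\esp Q^2\le27a^2$ and $\esp e^{Q/(12a)}\le\sqrt2$. Thus $e^{-Q}\ge n^{-24a}\ge4n^{-1/16}$ for large $n$, except with probability $O(n^{-2})$. Altogether, outside an event $\Omega_0$ of probability $O(n^{-2})$,
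$$
U\ge\tfrac14e^{-Q}\ge1/n.
$$
This is the first assertion.

For the second, \eqref{eq:kernel} gives $\esp U=1$ and $\esp(U-1)^2\le a^2+n^2e^{-bn}\le2a^2$, so that $\prob(U<1/2)\le8a^2$. Moreover,
$$
-\log\bar U\le(1-U)+(U-1)^2+(Q+\log4)\mathbf 1\{U<1/2\}+\mathbf 1_{\Omega_0}\log n.
$$
By the Cauchy--Schwarz inequality, the expectation is at most $(2+\sqrt{216}+8\log4)a^2+o(1)$, which is less than $30a^2$ for large $n$. \qed

\medskip
\noindent\textsc{Proof of Proposition \ref{prop:yes}.} Take $\eta$, $\epsilon$ and $c_0$ from Lemma \ref{lem:second}. List the rows of $W_1$ and then those of $W_2$ as $g_1,\dots,g_{n+m}$. If $g_i$ is a row of $W_j$, put $z_i(s)=\chi_j(s)/|\chi_j(s)|$. Define
$$
Z_k=\int\prod_{i\le k}\varphi(\langle g_i,z_i(s)\rangle)\,d\nu(s),\qquad d\nu_k=Z_k^{-1}\prod_{i\le k}\varphi(\langle g_i,z_i(s)\rangle)\,d\nu.
$$
Call a deterministic sequence of indices $k=k(n)$ \textsl{good} if $\prob(Z_k\ge e^{-\varepsilon n})\to1$ for every $\varepsilon>0$. The sequence $k=0$ is good. We claim that if $k'$ is good and $k'\le k''\le\min(k'+c_0n/300,\,n+m)$, then $k''$ is good.

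Fix $0<a\le10^{-3}$, and let $\mathcal A$ be the set of pairs with $\max(|A_1|,|A_2|)\ge a$. By \eqref{eq:kernel}, the bound $\itK\ge1$ and Lemma \ref{lem:second}, we have $\esp\{Z_k^2\nu_k^{\otimes2}(\mathcal A)\}\le e^{-c_0a^2n}$ for every $k$. So, with probability tending to one,
\begin{equation}\label{eq:markov}
Z_k^2\,\nu_k^{\otimes2}(\mathcal A)\le e^{-3c_0a^2n/4}\qquad\text{for all }k\le n+m.
\end{equation}
Call $k$ \textsl{regular} if $\nu_k^{\otimes2}(\mathcal A)\le e^{-c_0a^2n/4}$. This depends only on $g_1,\dots,g_k$. When $k$ is regular, Lemma \ref{lem:row} applies, conditionally on these rows, to $U=Z_{k+1}/Z_k$. Set $D_k=-\log\bar U$ if $k$ is regular, and $D_k=0$ otherwise. Then $|D_k|\le\log n$, and the conditional mean of $D_k$ is at most $30a^2$.

By a union bound and Azuma's inequality, the following hold together with probability tending to one:
\begin{itemize}
\item $\log Z_{k'}\ge-c_0a^2n/10$;
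\item $\log Z_{k+1}\ge\log Z_k-D_k$ for every regular $k<n+m$;
\item $\sum_{k'\le i<k}D_i\le c_0a^2n/8$ for every $k\in[k',k'']$.
\end{itemize}
Under \eqref{eq:markov}, every $k$ with $\log Z_k\ge-c_0a^2n/4$ is regular. As $\frac1{10}+\frac18<\frac14$, induction gives $\log Z_k\ge-c_0a^2n/4$ for all $k\in[k',k'']$. Since $a$ is arbitrarily small, the claim follows. A bounded number of applications shows that $k=n+m$ is good.

With probability tending to one, there is therefore $s\in\itT_n$ with $\prod_{i\le n+m}\varphi(\langle g_i,z_i(s)\rangle)\ge e^{-n}$. Taking logarithms gives $\sum_i\langle g_i,z_i(s)\rangle^2\le Cn\delta^2L$, and hence $|W_j\chi_j(s)|\le Cn\delta\sqrt L$ for $j=1,2$. By \ref{F4}, there are $x\in E$ and $y\in F$ with
$$
\|x-\chi_1(s)\|_\infty+\|y-\chi_2(s)\|_\infty\le C\delta\sqrt L.
$$
Almost surely, neither subspace is contained in a hyperplane where two coordinates are equal. So an arbitrarily small perturbation removes all ties.

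Since $\chi_j'\ge\eta$, both $x$ and $y$ order a pair of indices as $s$ does, unless the two coordinates of $s$ are within $2C\delta\sqrt L/\eta$ of each other. By \ref{T1}, each index belongs to at most $4Cn\delta L^{3/2}/\eta$ such pairs. Consequently,
$$
\max_i|R_i(x)-R_i(y)|\le8Cn\delta L^{3/2}/\eta\le n\delta L^2
$$
for large $n$. \qed

\end{document}
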